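# Fixed-Time Behavioral Control for Any Number of Conflicting Convex Tasks: A Near-Optimal Zeno Controller and the Limits of Ordinary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of second-order agents with a prioritized list of possibly conflicting tasks. The tasks are convex and time-invariant, the workspace is compact and convex, and the team learns about the tasks only by measuring them where it stands. No smoothness, independence or growth condition is imposed. We construct a centralized controller with bounded inputs that takes the team from rest to the exact prioritized optimum within time $125N\ln(eN)\sqrt{R/a}$. Here $N$ is the number of position coordinates, $R$ is the workspace radius, and $a$ is the input bound minus the disturbance bound. This time depends neither on the tasks nor on their number. Its dependence on $N$ is optimal up to the logarithm among deterministic controllers that stay in the workspace. The controller takes exact measurements at times that accumulate at no more than $N$ instants. We then prove that the usual alternatives to this Zeno behavior fail. With three smooth convex tasks in $\mathbb R^3$, no deterministic controller that measures finitely often in bounded time can guarantee even asymptotic convergence, although this is possible with two tasks. Finite-dimensional local feedback with Filippov solutions cannot guarantee a task-independent settling time for three tasks in $\mathbb R^3$, or convergence for four tasks in $\mathbb R^4$.

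## I. Introduction

A robot team is usually asked to do several things at once, such as holding a formation, remaining within radio range and approaching a target. These demands may be incompatible. Behavioral control ranks them [1], and its null-space-based form lets each task use only the freedom left by the tasks above it [2].

Convergence of this scheme is well understood when the task Jacobians satisfy independence conditions [3]. Singular and dependent tasks are treated in [4], [5] under further hypotheses. Zhou, Cheng, Sun and Xia [6] combined the null-space approach with fixed-time stability [7] for second-order agents with two particular tasks. They identified a fixed-time guarantee for more tasks, especially conflicting ones, as an unresolved difficulty [6, Remark 5].

Results in optimization do not resolve it, even for convex tasks. Fixed-time gradient flows handle one cost under a Polyak–Łojasiewicz inequality, whose constant enters the settling time [8], [9]. Length bounds for convex descent curves [10] and for chasing nested convex bodies [11], [12] need no such inequality. However, a path of finite length may take infinite time to follow with bounded acceleration. For two convex priority levels, a slowly vanishing weight gives asymptotic convergence [13], [14], although no iteration budget fixed in advance lets zero-respecting first-order methods approximate the optimal value [15]. For more levels, the weights in [14] must be matched to the tasks.

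This paper asks whether one controller can resolve every list of convex tasks, and how quickly. The contributions are the following.

(1) We design a controller with bounded inputs that reaches the exact prioritized optimum in a time independent of the tasks and their number (Theorems 1 and 2). The dependence on the dimension is optimal up to a logarithm (Theorem 3). The measurement times of this controller may accumulate, as do the switching times of a twisting sliding mode [16].

(2) We prove that resolving $r\ge3$ tasks in dimension $N\ge r$ by deterministic finite measurement procedures takes exactly $r-1$ nested limits (Theorem 4). Sampled controllers therefore cannot guarantee convergence for three tasks. Filippov feedback cannot guarantee a uniform settling time for three tasks, or convergence for four (Theorem 5). Thus no improved merging formula within that framework can handle all convex hierarchies.

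The design is centralized and uses exact measurements and unbounded memory. It does not cover nonconvex tasks, such as the general obstacle avoidance task of [6].

Section II states the problem. Section III builds the reference motion, and Section IV tracks it and proves the lower bound. Section V contains the impossibility results, and Section VI concludes. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the maximum norm, $\|\cdot\|_2$ is the Euclidean norm, and $B(c,\delta)=\{x:\|x-c\|\le\delta\}$. The $j$th coordinate of $x$ is $x_j$, and $\mathbf e_1$ is the first unit vector. The centroid of a convex set is taken in its affine hull. The *germ* of a function at $x$ is the class of functions that agree with it near $x$.

## II. Preliminaries and Problem Formulation

### A. Centroid Cuts and Differential Inclusions

**Lemma 1** (Grünbaum [17]). *A hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side.*

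In particular, a convex subset that omits the centroid has at most the fraction $1-1/e$ of the volume.

**Lemma 2.** *Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, and consider $\dot\xi\in\mathcal F(t,\xi)$, $\xi(0)=\xi_0\in\mathbb R^L$.*

*(i) [18, §§7–8] If all maximal solutions exist on $[0,T]$, then every sequence of Euler polygons with mesh tending to zero has a subsequence converging uniformly on $[0,T]$ to a solution.*

*(ii) [19] Suppose that $\mathcal F$ is time-invariant and $\xi^*$ is globally asymptotically stable for all solutions. Then there are a smooth proper function $V$ and a continuous function $W$, both positive definite about $\xi^*$, such that $\langle\nabla V(\xi),f\rangle\le-W(\xi)$ for all $f\in\mathcal F(\xi)$.*

### B. The Prioritized Optimum

Let $Q\subset\mathbb R^N$ be the workspace. Let $\rho_1,\dots,\rho_r:\mathbb R^N\to\mathbb R$ be task errors in decreasing order of priority, and define

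$$M_0=Q,\qquad M_k=\operatorname*{arg\,min}_{x\in M_{k-1}}\rho_k(x),\qquad M=M_r. \tag{1}$$

We call $M$ the *prioritized optimum*. On $M$, each task is fulfilled as well as the higher tasks permit.

### C. Problem Formulation

Stack the positions and velocities of the agents into $x,v\in\mathbb R^N$. The dynamics are

$$\dot x=v,\qquad \dot v=u+\Delta,\qquad \|u\|\le\bar u,\qquad \|\Delta\|\le\bar d<\bar u. \tag{2}$$

The unknown term $\Delta$ collects nonlinear uncertainties and disturbances. Put $a=\bar u-\bar d$.

**Assumption 1.** The set $Q\subset B(0,R)$ is known, compact and convex. The team starts at rest in $Q$. The tasks are convex and time-invariant.

The controller knows $(x,v)$ but not the tasks. A *measurement* returns an arbitrary subgradient $g_k\in\partial\rho_k(x)$ of each task at the current position. The objective is to remain in $Q$ and come to rest in $M$ by a time independent of the tasks and the initial position.

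**Remark 1.** Displacement-based formations, maximum link lengths and distances to convex regions give convex tasks. Collision avoidance can be enforced by choosing $Q$ inside the collision-free set. The coordinates may be taken relative to a virtual leader whose bounded acceleration is included in $\Delta$. The constraint $x\in Q$ applies throughout the motion, whereas the priorities (1) specify the final position.

## III. Fixed-Time Behavioral Control Design

The controller stores a compact convex set $K$ with $M\subset K\subset Q$, initially $K=Q$. In this section measurements are taken along a reference motion $x_d$. Section IV makes the team follow $x_d$ exactly.

### A. Null-Space Probing Behavior

Let $P_K$ be the orthogonal projector onto the linear space parallel to the affine hull of $K$.

**Probe$(q)$, for $q\in K$:**

1. Move to $q$ along a straight segment, starting and ending at rest, and measure $g_1,\dots,g_r$.
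2. If $P_Kg_k=0$ for all $k$, halt the entire controller and remain at $q$.
3. Otherwise, take the smallest $k$ with $P_Kg_k\ne0$ and set

$$K\leftarrow K\cap\{y:\langle g_k,y-q\rangle\le0\}. \tag{3}$$

The move accelerates and then brakes with $\|\ddot x_d\|=a$. A move of length $\ell$ in the maximum norm therefore takes time $2\sqrt{\ell/a}$.

**Lemma 3.** *Suppose $M\subset K\subset Q$. If Probe$(q)$ halts, then $q\in M$. Otherwise (3) preserves $M\subset K$.*

**Remark 2.** The matrix $P_K$ takes the place of the null-space projector of [2], [6]. It is computed from accumulated information, so no condition on the rank of a Jacobian is needed.

### B. Clearing Behavior

The probes must be placed so that the square roots of the move lengths are summable. Set

$$m=24N\ln(eN),\qquad \delta_j=R(4m)^{-2j},\quad j=0,1,2,\dots \tag{4}$$

The following recursive behavior tries to exclude the cube $B(c,\delta_j)$ from $K$. We call $j$ its *depth*.

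**Clear$(c,j)$:**

1. Repeat $j$ times, as long as $K\cap B(c,\delta_j)\neq\emptyset$: probe the centroid of $K\cap B(c,2\delta_j)$.
2. While $K\cap B(c,\delta_j)\ne\emptyset$: compute the centroid $c'$ of
$$E=\big(K\cap B(c,\delta_j)\big)+B(0,\delta_{j+1}), \tag{5}$$
and call Clear$(c',j+1)$.
3. Return.

**Lemma 4.** *Each call starts at most $m$ subcalls, and each subcall satisfies $B(c',2\delta_{j+1})\subset B(c,\tfrac32\delta_j)$.*

The recursion may continue forever. The next lemma shows that it then finishes in finite physical time and removes a dimension from $K$.

**Lemma 5.** *An execution of Clear$(c,1)$, started at rest in $Q$ with $M\subset K\subset Q$, lasts at most $5\sqrt{R/a}$. Suppose that it neither returns nor halts, and let $K_\infty$ be the intersection of the successive sets $K$. Then the reference comes to rest in $K_\infty$, and*

$$M\subset K_\infty,\qquad \dim K_\infty<\dim K.$$

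### C. Merged Reference Motion

The complete behavior runs Clear$(0,0)$ with one additional rule. Whenever a call of depth one has made infinitely many probes, replace $K$ by $K_\infty$ and restart that call with the same center.

**Theorem 1.** *Under Assumption 1, for any number of tasks, the complete behavior halts at a point of $M$ no later than*

$$T_{\max}=125\,N\ln(eN)\sqrt{R/a}. \tag{6}$$

*The reference stays in $Q$ and has Lipschitz velocity with $\|\ddot x_d\|\le a$ almost everywhere. The measurement times have at most $N$ accumulation points.*

**Remark 3.** Cutting at centroids is the method of Levin and Newman; see [20]. Removing a small ball around a centroid in order to shrink an enlarged body is an idea from nested convex body chasing [11], [12]. The additions here are the priority rule (3) and the infinite recursion with $j$ cuts at depth $j$. The recursion controls the square-root cost and forces the loss of dimension that lets lower tasks act.

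## IV. Robust Tracking Control Design

We track the reference with an integral sliding mode [21]:

$$u=\ddot x_d-\bar d\,\mathrm{sgn}(v-\dot x_d). \tag{7}$$

The sign acts componentwise, with $\mathrm{sgn}(0)=[-1,1]$.

**Theorem 2.** *Under Assumption 1, the input (7) satisfies $\|u\|\le\bar u$, and the closed loop satisfies $x\equiv x_d$. Hence the team remains in $Q$ and is at rest in $M$ for all $t\ge T_{\max}$.*

For the lower bound we allow continuous measurement. Fix the initial state and let $\Delta=0$. A deterministic controller is *causal* if changing the tasks outside a neighborhood of the path followed up to time $t$ does not change the motion up to time $t$.

**Theorem 3.** *Let $Q=B(0,R)$ and $\Delta=0$, and let the team start at rest. For every causal controller that keeps the team in $Q$, there is a single piecewise affine convex task, with unique optimum $x^*$, such that*

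$$\|x(t)-x^*\|\ge R/2\qquad\text{for all } t\le\tfrac N4\sqrt{R/\bar u}.$$

Thus, for a cubic workspace and $\bar d\le\bar u/2$, the bound (6) is optimal up to a factor $O(\ln(eN))$.

## V. Limits of Sampled and Filippov Controllers

We now examine whether the accumulation of measurements can be avoided. Fix $N\ge r\ge3$, $Q=B(0,1)$ and $\Delta=0$. The lower tasks are the known quadratics

$$\rho_k(x)=(x_{r+1-k}+2)^2\quad(2\le k\le r-1),\qquad \rho_r(x)=\|x-2\mathbf e_1\|_2^2. \tag{8}$$

Call $\rho_1$ *admissible* if it is $C^\infty$, convex, nonnegative and zero somewhere in $Q$. Since $\rho_r$ is strictly convex, $M$ is a single point $x^*$.

In this section a measurement may be made anywhere in $\mathbb R^N$ and returns the entire germ of $\rho_1$. All procedures are deterministic. Their computations are unrestricted.

### A. The Cost of a Priority Level

**Definition 1.** A *scheme with $k$ limits* is a family of estimates $\hat x_{\nu_1,\dots,\nu_k}$, each computed from finitely many adaptively chosen measurements, such that for every admissible $\rho_1$ the successive limits exist and

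$$\lim_{\nu_k\to\infty}\cdots\lim_{\nu_1\to\infty}\hat x_{\nu_1,\dots,\nu_k}=x^*.$$

Counting limits in this way follows the solvability complexity index [22].

**Theorem 4.** *For the tasks (8), there is a scheme with $r-1$ limits and there is none with $r-2$ limits.*

**Remark 4.** Allowing a tolerance does not remove the obstruction. Points of $Q$ with $\rho_k\le\rho_k(x^*)+\phi$ for all $k$ converge to $x^*$ as $\phi\to0$. For three tasks, therefore, no procedure can find such a point for every admissible $\rho_1$ and every $\phi>0$ using finitely many measurements.

### B. Consequences for Controllers

**Definition 2.** A *sampled controller* makes finitely many measurements in each bounded time interval. From a fixed initial state, its earlier measurements determine the next measurement time and the motion until then.

**Definition 3.** A *Filippov feedback* is a closed loop

$$\dot\xi\in\mathcal F(t,\xi),\qquad \xi(0)=\xi_0\in\mathbb R^L,\qquad 0\le t<T_\infty\le\infty,$$

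where $\xi$ includes the position $x$. For each admissible $\rho_1$, the map $\mathcal F$ is upper semicontinuous with nonempty compact convex values. The set $\mathcal F(t,\xi)$ depends on $\rho_1$ only through its germ at $x$. The data $L$, $\xi_0$ and $T_\infty$ do not depend on $\rho_1$.

Definition 3 includes the Filippov and Krasovskii regularizations of locally bounded measurable merging rules. It permits observers, adaptive parameters and gains that diverge at $T_\infty$.

**Theorem 5.** *Consider the tasks (8).*

*(a) Let $r=3$. For every sampled controller there is an admissible $\rho_1$ with $\limsup_{t\to\infty}\|x(t)-x^*\|\ge1$.*

*(b) Let $r=3$. For every Filippov feedback and every $T<T_\infty$, there is an admissible $\rho_1$ for which some maximal solution fails to be at $x^*$ at time $T$.*

*(c) Let $r=3$. For every time-invariant Filippov feedback there is an admissible $\rho_1$ for which the closed loop has no globally asymptotically stable equilibrium with position $x^*$.*

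*(d) Let $r=4$. For every Filippov feedback there is an admissible $\rho_1$ for which some maximal solution either fails to exist on $[0,T_\infty)$ or fails to satisfy $x(t)\to x^*$ as $t\to T_\infty$.*

Part (c) also excludes fixed-time stability of time-invariant feedback with a settling bound that depends on the tasks.

**Remark 5.** The number three in (a) is sharp, by the vanishing-weight argument of [13], [14]. For two convex tasks, visit the points

$$q_{k+1}=\Pi_Q\big(q_k-k^{-2/3}g_1-k^{-1}g_2\big)$$

along segments, spending at least unit time on each. Here $\Pi_Q$ is the Euclidean projection. Let $d_k$ be the Euclidean distance from $q_k$ to $M$, and let $\rho_i^*$ be the value of $\rho_i$ on $M$. Then

$$d_{k+1}^2\le d_k^2-\tfrac2k\Big[k^{1/3}\big(\rho_1(q_k)-\rho_1^*\big)+\rho_2(q_k)-\rho_2^*\Big]+O(k^{-4/3}).$$

For each $\eta>0$, compactness gives a positive lower bound for the bracket when $d_k\ge\eta$ and $k$ is large. Since $\sum1/k=\infty$ and the steps tend to zero, $d_k\to0$.

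## VI. Conclusions

Any number of conflicting, time-invariant convex tasks on a compact convex workspace can be resolved exactly by second-order agents with bounded inputs. The worst-case settling time is linear in the dimension up to a logarithm. The controller completes infinitely many exact measurements in finite time and then continues. Without that ability, deterministic sampled controllers cannot guarantee convergence beyond two tasks. A convergence theorem for Filippov feedback with four or more tasks must assume more than smoothness and convexity. Removing the logarithm from (6) remains open.

## Appendix

### A. Proof of Lemma 3

Take any $y\in M\subset K$. If $P_Kg_j=0$, then

$$\rho_j(y)\ge\rho_j(q)+\langle g_j,y-q\rangle=\rho_j(q).$$

Since $y$ minimizes $\rho_j$ on $M_{j-1}$, the inclusion $q\in M_{j-1}$ then implies $q\in M_j$. Starting from $q\in M_0$, we obtain $q\in M$ if the probe halts, and $q\in M_{k-1}$ otherwise. In the latter case $\rho_k(y)\le\rho_k(q)$, so $\langle g_k,y-q\rangle\le0$. ∎

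### B. Proof of Lemma 4

When a subcall returns, $K\cap B(c',\delta_{j+1})=\emptyset$. The next set (5) is therefore a convex subset of the previous one that omits its centroid $c'$. By Lemma 1, the volume is multiplied by at most $1-1/e$.

Whenever a subcall starts,

$$(2\delta_{j+1})^N\le\operatorname{vol}_N E\le(2\delta_j+2\delta_{j+1})^N.$$

Since $-1/\ln(1-1/e)<2.2$, the number of subcalls is at most $1+2.2N\ln(1+16m^2)$. From $m\le24N^2$ we get $\ln(1+16m^2)\le9.2+4\ln N$. The number of subcalls is thus at most $1+N(20.3+8.8\ln N)\le m$.

The inclusion follows from $\|c'-c\|\le\delta_j+\delta_{j+1}$ and $3\delta_{j+1}\le\delta_j/2$. ∎

### C. Proof of Lemma 5

**(1) Duration.** By Lemma 4, all probes of Clear$(c,j)$, including those of its descendants, lie in $B(c,2\delta_j)$. Charge each move between consecutive probes to the deepest call that contains both.

A call of depth $j$ consists of at most $j$ probes and $m$ subcalls. It is therefore charged at most $j+m$ moves, each of length at most $4\delta_j$. The execution has at most $m^{j-1}$ calls of depth $j$. These moves take total time at most

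$$\sum_{j\ge1}m^{j-1}(j+m)\,4\sqrt{\delta_j/a}
=4\sqrt{R/a}\sum_{j\ge1}\Big(1+\frac jm\Big)4^{-j}<2\sqrt{R/a}.$$

The move to the first probe takes at most $2\sqrt{2R/a}<3\sqrt{R/a}$.

**(2) The limit point.** Suppose that the execution neither returns nor halts. Each call has finitely many subcalls, so there is an infinite chain of nested calls Clear$(c_j,j)$, $j\ge1$, none of which returns. Each has started a subcall, and so has completed all $j$ probes of its first step.

The cubes $B(c_j,2\delta_j)$ decrease to a point $z$, and Lemma 4 gives $z\in B(c_j,\frac32\delta_j)$ for every $j$. The probes converge to $z$. Each lies in the current set $K$, so $z\in K_\infty$. The move lengths, and hence the speeds, tend to zero. Lemma 3 gives $M\subset K_\infty$.

**(3) Loss of dimension.** Let $p$ be the dimension of $K$ at the start. Then $p\ge1$, since a probe halts when $p=0$.

Before each probe, $K$ meets the interior of the relevant cube $B(c,2\delta_j)$, so their intersection has the same affine hull as $K$. Because $P_Kg_k\ne0$, the update (3) is a cut through its centroid within that hull. By Lemma 1, the cut preserves the dimension and multiplies the $p$-volume of the intersection by at most $1-1/e$. Consequently,

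$$\operatorname{vol}_p\big(K_\infty\cap B(c_j,2\delta_j)\big)\le(1-1/e)^j(4\sqrt N\delta_j)^p.$$

By convexity, this intersection contains $z+\frac{\delta_j}{4R}(K_\infty-z)$, whose points are within $\delta_j/2$ of $z$. Hence

$$\operatorname{vol}_pK_\infty\le(16\sqrt NR)^p(1-1/e)^j\qquad\text{for every }j.$$

A convex set of zero $p$-volume has dimension less than $p$. ∎

### D. Proof of Theorem 1

Lemmas 3 and 5 preserve $M\subset K$. Each restart lowers $\dim K$, so there are at most $N$ restarts. Thus every call of depth one, after its restarts, either returns or halts.

The proof of Lemma 4 applies to the root call, with a restarted call counted once. The root therefore starts at most $m$ subcalls. It cannot return, because $\emptyset\ne M\subset K\subset B(0,\delta_0)$. Hence some probe halts, and by Lemma 3 it does so in $M$.

There are at most $m+N\le25N\ln(eN)$ executions of depth one, so Lemma 5 gives (6). Measurement times accumulate only at restarts. All moves are segments in $Q$ with $\|\ddot x_d\|\le a$. Position and velocity are continuous at the restarts by Lemma 5. ∎

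### E. Proof of Theorem 2

We have $\|u\|\le a+\bar d=\bar u$. The error $s=v-\dot x_d$ satisfies $\dot s\in\Delta-\bar d\,\mathrm{sgn}(s)$ and $s(0)=0$. Since $\|\Delta\|\le\bar d$, the function $s\equiv0$ is a solution. Every solution has $s_j\dot s_j\le0$ almost everywhere, so there is no other. Thus $x\equiv x_d$, the measurements are made at the intended points, and Theorem 1 applies. ∎

### F. Proof of Theorem 3

We use a resisting oracle in the sense of [20]. On an interval that starts with $v_j=0$ and on which $v_j$ keeps its sign, $x_j$ changes by at most $2R$. Hence $v_j^2/2\le2\bar uR$. In time $\tau=\frac14\sqrt{R/\bar u}$, each coordinate therefore changes by at most $R/2$.

For $s\in\{-1,1\}^N$, let

$$\rho^s(x)=\max_{1\le j\le N}8^{-j}(R-s_jx_j).$$

Its unique minimizer in $Q$ is $Rs$. If $x\in Q$ and $s_ix_i\le R/2$, the $i$th term is at least $8^{-i}R/2$, while every later term is at most $8^{-i}R/4$. Near such a point, $\rho^s$ does not depend on $s_{i+1},\dots,s_N$.

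We choose the signs inductively so that, after $s_1,\dots,s_j$ are fixed, two properties hold:

1. All completions of $s$ produce the same motion on $[0,j\tau]$.
2. For each $i\le j$, we have $s_ix_i\le R/2$ on $[(i-1)\tau,i\tau]$.

Given $s_1,\dots,s_{j-1}$, choose $s_j$ with $s_jx_j((j-1)\tau)\le0$. The speed bound gives the second property for every completion. All completions then agree near the path followed by any one of them up to time $j\tau$. Causality gives the first property.

For $j=N$, the second property is the assertion. ∎

### G. A Smooth Maximum

Let $\theta(t)=\int_0^te^{-1/s}\,ds$ for $t>0$ and $\theta(t)=0$ otherwise. Put $\chi(t)=\theta(2t-1)/\theta(1)$. Both functions are smooth, convex and nondecreasing. Moreover, $\chi=0$ on $(-\infty,\frac12]$, and $\chi(t)>1$ for $t>1$. The next construction adapts Kuiper's smooth norm on $c_0$; see [23].

**Lemma 6.** *Let $b_1,b_2,\dots$ be a finite or infinite list of smooth convex functions on $\mathbb R^N$. Suppose that the derivatives of $b_p$ of orders $0,\dots,p$ are bounded by $2^{-p}$ on $B(0,p)$. Define*

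$$G(x,s)=\sum_p\chi\big(b_p(x)/s\big),\qquad \sigma(x)=\inf\{s>0:G(x,s)\le1\}.$$

*Then $\theta\circ\sigma$ is $C^\infty$, convex and nonnegative, with zero set $\{x:b_p(x)\le0\text{ for all }p\}$. If the maximum of an initial part of the list is at least $\eta>0$ on a set $U$, and all later functions are at most $\eta/2$ there, then the later functions do not affect $\sigma$ on $U$.*

*Proof.* Put $\beta=\sup_p\max(b_p,0)$. The properties of $\chi$ give $\beta\le\sigma\le2\beta$, which identifies the zero set. For the last assertion, every $s$ feasible for the initial part satisfies $s\ge\eta$ on $U$, so all later terms vanish.

The function $s\chi(b/s)$ is jointly convex for $s>0$ and nondecreasing in $b$. Hence $\{(x,s):s>0,\ sG(x,s)\le s\}$ is convex. It follows that $\sigma$ and $\theta\circ\sigma$ are convex, and that $\sigma$ is locally Lipschitz.

For $s>0$ the sum $G$ is locally finite. Where $\sigma>0$ we have $G(x,\sigma)=1$, and $t\chi'(t)\ge\chi(t)$ gives $-\sigma\,\partial_sG\ge1$. The implicit function theorem shows that $\sigma$ is smooth there.

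On a bounded set, only $O(1/\sigma)$ terms contribute, and their arguments lie in $[\frac12,1]$. The derivatives of $b_p$ of each fixed order are bounded there uniformly in $p$. Implicit differentiation therefore bounds each derivative of $\sigma$ by a constant times a power of $1/\sigma$. Since $\theta$ is flat at zero, each derivative of $\theta\circ\sigma$ is $O(\sigma^2)$. As $\sigma$ is locally Lipschitz, these derivatives extend differentiably by zero to $\{\sigma=0\}$. ∎

### H. A Diagonal Construction

A *sequential procedure* chooses points $q_1,q_2,\dots$, each as a function of the earlier answers, and receives the germ of $\rho_1$ at each. Its *record* $\omega$ is the sequence of points and answers. Let $\Omega$ be the set of records produced by admissible tasks.

A set $\mathcal S\subset\Omega$ is of class $\Sigma_1$ if each of its members has a finite initial segment all of whose continuations in $\Omega$ lie in $\mathcal S$. We say that this segment *certifies* membership. A set is of class $\Sigma_{j+1}$ if it is a countable union of complements of $\Sigma_j$ sets. By induction, each class contains $\emptyset$ and $\Omega$ and is closed under countable unions and finite intersections. Diagonal arguments against limiting procedures go back to [24].

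**Lemma 7.** *For every sequential procedure and every $\mathcal S$ of class $\Sigma_{r-1}$, there is an admissible $\rho_1$ whose record $\omega$ and optimum $x^*$ satisfy*

$$x_1^*=-1\ \text{ if }\omega\in\mathcal S,\qquad x_1^*=1\ \text{ if }\omega\notin\mathcal S.$$

*Proof.* A *system of order $j$ on $\mathbb R^l$* is a finite or countable list of pairs $(w_i,\mathcal S_i)$, $i\ge1$. Each $w_i$ is smooth and convex, each $\mathcal S_i$ is of class $\Sigma_j$, and all the $w_i$ are nonpositive at some common point of $[-1,1]^l$. Its feasible set is

$$C(\omega)=\{x\in[-1,1]^l:\ w_i(x)\le0\text{ whenever }\omega\in\mathcal S_i\}.$$

**(1) One priority level lowers the order by one.** Given a system of order $j+1$ on $\mathbb R^l$, we construct one of order $j$ on $\mathbb R^{l+1}$.

Write $\mathcal S_i=\Omega\setminus\bigcap_{\nu\ge0}\mathcal T_{i,\nu}$, where the sets $\mathcal T_{i,\nu}$ are of class $\Sigma_j$, decrease in $\nu$, and start with $\mathcal T_{i,0}=\Omega$. Then

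$$\bar\nu_i(\omega)=\sup\{\nu:\omega\in\mathcal T_{i,\nu}\}$$

is finite exactly when $\omega\in\mathcal S_i$.

Let $\hat w_i$ be a positive multiple of $\theta\circ w_i$ whose derivatives of orders $0,\dots,i$ are bounded by $1$ on $[-i,i]^l$. For each finitely supported sequence $(\nu_i)$ of nonnegative integers, include in the new system the pair

$$\Big(\sum_i2^{-i-\nu_i}\big(\hat w_i(x)-1\big)-y,\ \ \bigcap_i\mathcal T_{i,\nu_i}\Big).$$

There are countably many such pairs. The functions are smooth and convex in $(x,y)$, and they are nonpositive on the face $y=1$ of the cube. The sets are of class $\Sigma_j$.

Since $\hat w_i-1\le0$ on the cube, each sum is nondecreasing in every $\nu_i$. Taking the supremum over $\nu_i\le\bar\nu_i(\omega)$, with $2^{-\infty}=0$, shows that the new feasible set is the part of the cube where

$$y\ge\sum_i2^{-i-\bar\nu_i(\omega)}\big(\hat w_i(x)-1\big).$$

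The right side lies in $[-1,0]$. It is minimal exactly when $\hat w_i(x)=0$ for all $i$ with $\bar\nu_i(\omega)<\infty$, that is, on $C(\omega)$. Thus minimizing the last coordinate over the new feasible set leaves $C(\omega)$ times a single point.

Start on $\mathbb R$ with the single pair $(x_1+1,\mathcal S)$ and apply this step $r-2$ times. We obtain a system $(w_i,\mathcal S_i)$ of order one on $\mathbb R^{r-1}$, with feasible set $C^*(\omega)$. Minimizing $x_{r-1},\dots,x_2$ in turn over $C^*(\omega)$ fixes those coordinates. It leaves $x_1=-1$ if $\omega\in\mathcal S$, and leaves $x_1$ free in $[-1,1]$ otherwise.

**(2) The top task realizes a system of order one.** We answer the measurements while building a list for Lemma 6. Start with an empty list and the interval $Z=[-1,1]$. When the procedure chooses $q_k$, do the following.

1. Replace $Z$ by a nondegenerate subinterval $[z^-,z^+]$ of at most half its length that omits the $r$th coordinate of $q_k$.
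2. Append positive multiples of $x_r-z^+$ and $z^--x_r$. Also append a positive multiple of each $w_i$, $i\le k$, for which the first $k-1$ answers certify membership in $\mathcal S_i$.
3. Take these multiples small enough to meet the derivative bounds of Lemma 6 and to be at most $\eta_h/2$ on $U_h$ for every $h<k$.
4. One of the two new affine functions is positive at $q_k$. Choose a compact neighborhood $U_k$ of $q_k$ and $\eta_k>0$ such that this function is at least $\eta_k$ on $U_k$.
5. Answer with the germ at $q_k$ of the function that Lemma 6 builds from the current list.

Each intermediate function is admissible, because the $w_i$ have a common feasible point. It also agrees with all previous answers. Hence the procedure always supplies a next point.

Let $\rho_1$ be built from the full list, and let $z$ be the common point of the intervals $Z$. This function is admissible. By Lemma 6 it agrees with the $k$th intermediate function on $U_k$, so its record $\omega$ is the one just constructed. A function $w_i$ was appended exactly when $\omega\in\mathcal S_i$. Therefore

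$$M_1=C^*(\omega)\times\{z\}\times[-1,1]^{N-r}.$$

The tasks $\rho_2,\dots,\rho_{r-1}$ minimize $x_{r-1},\dots,x_2$ in turn. Finally, $\rho_r$ selects $x_1=1$ whenever $x_1$ is still free. ∎

### I. Proof of Theorem 4

**(1) Existence.** Let $\hat x_{\nu_1,\dots,\nu_{r-1}}$ minimize $\sum_{k<r}\nu_k\rho_k+\rho_r$ over $Q$ to within $1/\nu_1$ in value. Finitely many measurements suffice. Indeed, the values of the nonnegative convex function $\rho_1$ at the vertices of $B(0,2)$ bound its Lipschitz constant on $Q$, after which a grid search applies.

As $\nu_1\to\infty$, every cluster point lies in $M_1$ and minimizes the remaining sum there. This minimizer is unique because $\rho_r$ is strictly convex. Repeating the argument for $\nu_2,\dots,\nu_{r-1}$ gives $x^*$.

**(2) Nonexistence.** Suppose that a scheme with $r-2$ limits exists. Compute its countably many estimates one after another, inserting an unused measurement between computations. This is a sequential procedure.

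Let $Y$ be the first coordinate of an estimate after $k$ of the limits have been taken. We claim that $\{Y>c\}$ and $\{Y<c\}$ are of class $\Sigma_{k+1}$ for every real $c$. For $k=0$, this holds because $Y$ is determined by finitely many answers. If $Y=\lim_\nu Y_\nu$, then

$$\{Y>c\}=\bigcup_{j\ge1}\Big(\Omega\setminus\bigcup_{\nu\ge j}\{Y_\nu<c+1/j\}\Big).$$

This identity and its symmetric counterpart prove the claim by induction.

For the final limit, $\mathcal S=\{Y>0\}$ is of class $\Sigma_{r-1}$. Lemma 7 gives an admissible task with $x_1^*=-1$ if $Y>0$ and $x_1^*=1$ if $Y\le0$. Both cases contradict $Y=x_1^*$. ∎

### J. Proof of Theorem 5

**(a)** Add unused measurements at the integer times. The measurement points $q_k=x(t_k)$, with $t_k\to\infty$, then form a sequential procedure. Let $\mathcal S$ be the event that $(q_k)_1>0$ for all large $k$. It is of class $\Sigma_2$.

Take the task given by Lemma 7. If $\omega\in\mathcal S$, then $x_1^*=-1$ while $(q_k)_1>0$ eventually. Otherwise $x_1^*=1$ while $(q_k)_1\le0$ infinitely often. In both cases $\|q_k-x^*\|\ge1$ infinitely often.

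In the remaining parts, Euler polygons start at $\xi_0$ and use the element of $\mathcal F$ of least Euclidean norm. Each step requires one measurement.

**(b)** Suppose that, for every admissible task, all maximal solutions exist on $[0,T]$ and satisfy $x(T)=x^*$. By Lemma 2(i), the final positions of the Euler polygons with step $T/h$ converge to $x^*$ as $h\to\infty$. This is a scheme with one limit, contrary to Theorem 4.

**(c)** Suppose that such an equilibrium $\xi^*$ exists for every admissible task. Fix a task and take $V,W$ from Lemma 2(ii). On the compact set $\{V\le V(\xi_0)+1\}$, an Euler step of size $1/h$ changes $V$ by at most $-W/h+C/h^2$, with $C$ independent of $h$.

Fix $\eta\in(0,1)$. For large $h$, each step from a point of this set with $V\ge\eta/2$ lowers $V$ by at least $c_\eta/h$, for some $c_\eta>0$. Each step from $V<\eta/2$ ends with $V\le\eta$. Thus $V\le\eta$ after $h^2$ steps, once $h$ is large.

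The endpoints after $h^2$ steps therefore converge to $\xi^*$. They are computed without knowing $V$, so they form a scheme with one limit. This contradicts Theorem 4.

**(d)** Suppose that, for every admissible task, all maximal solutions exist on $[0,T_\infty)$ and converge in position to $x^*$. Choose $\tau_h\uparrow T_\infty$. For $h=1,2,\dots$, compute an Euler polygon on $[0,\tau_h]$ with mesh at most $1/h$, and denote its position by $x^h$. By Lemma 2(i) and a diagonal extraction, every sequence of these polygons with $h\to\infty$ has a subsequence converging locally uniformly to a solution.

The event

$$\mathcal S=\bigcup_i\ \bigcap_{j\ge i}\ \bigcup_{h\ge j}\big\{x_1^h>0\text{ on }[\tau_i,\tau_j]\big\}$$

is of class $\Sigma_3$. Take the task given by Lemma 7 with $r=4$.

If $\omega\in\mathcal S$, a limit of polygons gives a solution with $x_1\ge0$ on $[\tau_i,T_\infty)$ for some $i$. This contradicts $x_1^*=-1$.

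If $\omega\notin\mathcal S$, then $x_1^*=1$. Take any convergent subsequence of polygons. Its limit is a solution, so it has $x_1>1/2$ on $[\tau_i,T_\infty)$ for some $i$. Local uniform convergence then gives $\omega\in\mathcal S$, again a contradiction. ∎
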